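\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\EP}{EP}
\DeclareMathOperator{\MEP}{MEP}

\title{Projected Solutions of Quasi-Equilibrium Problems\\ without Continuous Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018 Cotrina and Z\'u\~niga proved that a quasi-equilibrium problem with a lower semicontinuous, non-self constraint map has a projected solution. Their proof depends on Michael's selection theorem for maps with non-closed values. We give a short proof, under the same assumptions, from the theorems of Brouwer and Carath\'eodory. It uses one finite cover, no selection theorem and no sequence of approximations. Their result for Minty problems follows in the same way.
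\bigskip

\noindent{\bf Keywords}: Quasi-equilibrium problem,~Projected solution,~Lower semicontinuity,~Fixed point

\bigskip

\noindent{\bf MSC (2020)}: 49J40,~47H10,~54C60
\end{abstract}

\section{Introduction}

Let $D$ be a non-empty subset of $\R^n$ and $f:\R^n\times\R^n\to\R$ be a bifunction. The \emph{equilibrium problem} \cite{BO} asks to
\begin{align}\label{EP}
\mbox{find }z\in D\mbox{ with }f(z,y)\geq0\mbox{ for every }y\in D,\tag{EP}
\end{align}
and the \emph{Minty equilibrium problem} asks to
\begin{align}\label{MEP}
\mbox{find }z\in D\mbox{ with }f(y,z)\leq0\mbox{ for every }y\in D.\tag{MEP}
\end{align}
We write $\EP(f,D)$ and $\MEP(f,D)$ for their solution sets. Given a set $C\subset\R^n$ and a constraint map $K:C\tos\R^n$, the \emph{quasi-equilibrium problem} (QEP) seeks $x\in C$ with $x\in\EP(f,K(x))$. Its Minty version (MQEP) seeks $x\in C$ with $x\in\MEP(f,K(x))$.

When the values of $K$ leave $C$, even the condition $x\in K(x)$ may be impossible to meet. For this reason Aussel, Sultana and Vetrivel \cite{ASV} introduced projected solutions of quasi-variational inequalities and generalized Nash games. Cotrina and Z\'u\~niga extended the notion to the QEP. Their main theorem \cite[Theorem 4.1]{CZ} gives existence without monotonicity of $f$, upper semicontinuity of $K$ or closedness of the values of $K$. Later work deals with non-compact feasible sets \cite{CGL} and, under different assumptions, with an iterative procedure in normed spaces \cite{BMR}.

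Following Cubiotti \cite{Cub}, the proof in \cite{CZ} reduces the problem to a fixed point result for lower semicontinuous maps with convex, possibly non-closed, values. That result is then obtained from Michael's selection theorem \cite[Theorem $3.1'''$]{Mic}. The related existence theorems in \cite{CGP,CHS} take the same route, and so do all the proofs of the fixed point result that we know. The selection theorem carries most of the work. Michael first selects from the closures of the values, by a uniformly convergent sequence of approximate selections. He then constructs countably many such selections, dense in every value. Finally, he shows that an infinite convex combination of them lies in the values themselves. A geometric approach to the non-closed case is given in \cite{GM}.

Our aim is to remove this construction. We work with the unit \emph{directions} from a point towards its image. If there is no fixed point, one of these directions makes an almost acute angle with all the others. By lower semicontinuity, the directions so chosen at neighbouring points are also almost acute. In $\R^n$ an average of such directions cannot be small, and this contradicts Brouwer's theorem. A single tolerance, depending only on $n$, serves for the whole argument.

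Several ingredients have precedents. Herings, van der Laan, Talman and Yang \cite{HLTY} found fixed points of discontinuous functions whose displacements at nearby points have non-negative inner products; see also \cite{CD} for Brouwer's theorem with discontinuities. Normal vectors and variational inequalities are used to find maximal elements in \cite{BCG,SV}, under other continuity assumptions. Our choice of a direction adapts the usual nearest-point proof of the separation theorem. Comparing overlapping balls through the larger radius is familiar from the proof of Cellina's approximation theorem \cite{Cel}, and our use of Brouwer's theorem is the standard proof of the Hartman--Stampacchia theorem \cite{HS}. What we contribute is the observation that lower semicontinuity alone yields almost acute directions, and that these suffice.

Section \ref{preli} collects the definitions and the classical facts that we use. Section \ref{main} contains the proof of the main theorem and of its Minty counterpart. In Section \ref{appl} we recall how projected Nash equilibria follow.

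\section{Basic definitions and preliminaries}\label{preli}

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the Euclidean inner product and norm, by $B(z,r)$ the open ball, and by $\co$ the convex hull. The set of points with $z\in T(z)$ is denoted by $\Fix(T)$.

A set-valued map $T:X\tos Y$ between topological spaces is \emph{lower semicontinuous} (lsc) if, for every open set $V\subset Y$, the set $\{z\in X:~T(z)\cap V=\emptyset\}$ is closed in $X$. Empty values are allowed.

If $D\subset\R^n$ is non-empty, closed and convex, each $a\in\R^n$ has a unique nearest point $P_D(a)$ in $D$. The function $P_D$ is continuous and satisfies
\begin{align}\label{proj}
\langle a-P_D(a),y-P_D(a)\rangle\leq0\quad\mbox{for all }y\in D.
\end{align}
Besides this, we use only the following two theorems.

\begin{theorem}[Brouwer]
A continuous function from a non-empty, compact and convex subset of $\R^n$ into itself has a fixed point.
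\end{theorem}

\begin{theorem}[Carath\'eodory]
Each point in the convex hull of a set $A\subset\R^n$ is a convex combination of at most $n+1$ points of $A$.
\end{theorem}

The remaining definitions are needed only for the Minty problem. A bifunction $f$
\begin{itemize}
\item is \emph{pseudomonotone} if $f(z,y)\geq0$ implies $f(y,z)\leq0$;
\item is \emph{properly quasimonotone} on a convex set $D$ if $\min_j f(y_j,z)\leq0$ whenever $y_1,\dots,y_m\in D$ and $z\in\co\{y_1,\dots,y_m\}$;
\item has the \emph{upper sign property} if $f(z,y)\geq0$ whenever $f((1-t)z+ty,z)\leq0$ for all $t\in\,]0,1[$.
\end{itemize}

\section{Main results}\label{main}

Throughout, $C\subset\R^n$ is non-empty, closed and convex, $K:C\tos\R^n$ is a set-valued map and $f:\R^n\times\R^n\to\R$ is a bifunction.

\begin{definition}
A point $x_0\in C$ is a \emph{projected solution} of the QEP if $x_0=P_C(z_0)$ for some $z_0\in\EP(f,K(x_0))$. Projected solutions of the MQEP are defined with $\MEP$ in place of $\EP$.
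\end{definition}

As in \cite{CZ}, for $(x,z)\in C\times\R^n$ we put
\[
Q(x,z)=\{P_C(z)\}\times K(x),\qquad R(x,z)=\{y\in K(x):~f(z,y)<0\},
\]
and we let
\[
M=\{z\in K(C):~(x,z)\in\Fix(Q)\mbox{ for some }x\in C\}.
\]

\begin{theorem}[{\cite[Theorem 4.1]{CZ}}]\label{T1}
Suppose that $C$ is compact and that
\begin{enumerate}
\item $Q$ is lsc and its values are non-empty and convex;
\item $Q(C\times\R^n)$ is relatively compact;
\item $\Fix(Q)$ is closed;
\item the restriction of $R$ to $\Fix(Q)$ is lsc and convex valued;
\item $f(z,z)\geq0$ for all $z\in M$.
\end{enumerate}
Then the QEP has a projected solution.
\end{theorem}

The theorem rests on the next proposition. Its statement is well known as a consequence of Michael's theorem (see \cite[Corollary 2.1]{CGP}). We prove it directly.

\begin{proposition}\label{FP}
Let $X\subset\R^n$ be non-empty, compact and convex. Every lsc map $\Phi:X\tos X$ with non-empty convex values has a fixed point.
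\end{proposition}

\begin{proof}
Suppose that $z\notin\Phi(z)$ for all $z\in X$. Put
\[
\eps=\frac{1}{3(n+1)},\qquad e(z,y)=\frac{y-z}{\|y-z\|},\qquad U(z)=\{e(z,y):~y\in\Phi(z)\}.
\]

\emph{Step 1: a direction at each point.} Fix $z\in X$. As $U(z)$ is bounded, there are $y_1,\dots,y_m\in\Phi(z)$ such that the balls $B(e(z,y_j),\eps)$ cover $U(z)$. Let $p$ be the projection of $z$ onto $\co\{y_1,\dots,y_m\}$. Then $p\in\Phi(z)$, so $p\neq z$, and \eqref{proj} gives $\langle p-z,y_j-z\rangle\geq\|p-z\|^2>0$ for each $j$. Hence the unit vector $v(z)=e(z,p)$ satisfies
\begin{align}\label{acute}
\langle v(z),u\rangle>-\eps\quad\mbox{for all }u\in U(z).
\end{align}
Since $\Phi$ is lsc and $e$ is continuous at $(z,p)$, there is $r(z)>0$ such that
\begin{align}\label{near}
U(w)\cap B(v(z),\eps)\neq\emptyset\quad\mbox{for all }w\in X\cap B(z,2r(z)).
\end{align}

\emph{Step 2: neighbouring directions are almost acute.} Cover $X$ by finitely many balls $B_i=B(z_i,r(z_i))$ with $z_i\in X$, and write $v_i=v(z_i)$. We claim that
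\begin{align}\label{pair}
\langle v_i,v_j\rangle>-2\eps\quad\mbox{whenever }B_i\cap B_j\neq\emptyset.
\end{align}
By symmetry we may assume $r(z_j)\leq r(z_i)$, so that $\|z_j-z_i\|<2r(z_i)$. By \eqref{near}, some $u\in U(z_j)$ satisfies $\|v_i-u\|<\eps$. By \eqref{acute}, $\langle u,v_j\rangle>-\eps$. The claim follows.

\emph{Step 3: averaging.} For $z\in X$ define
\[
\lambda_i(z)=\max\{0,\,r(z_i)-\|z-z_i\|\},\qquad g(z)=\frac{\sum_i\lambda_i(z)v_i}{\sum_i\lambda_i(z)}.
\]
The function $g$ is continuous and $\|g\|\leq1$. By Brouwer's theorem there is $\bar z\in X$ with $\bar z=P_X(\bar z+g(\bar z))$. Since $\Phi(\bar z)\subset X$, inequality \eqref{proj} yields
\begin{align}\label{VI}
\langle g(\bar z),u\rangle\leq0\quad\mbox{for all }u\in U(\bar z).
\end{align}
By Carath\'eodory's theorem, $g(\bar z)$ is a convex combination $\sum_{i\in I}t_iv_i$, where $|I|\leq n+1$ and $\bar z\in B_i$ for all $i\in I$. Choose $k\in I$ with $t_k\geq 1/(n+1)=3\eps$. By \eqref{pair},
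\[
\langle g(\bar z),v_k\rangle=t_k+\sum_{i\in I\setminus\{k\}}t_i\langle v_i,v_k\rangle\geq3\eps-2\eps=\eps.
\]
On the other hand, \eqref{near} provides $u\in U(\bar z)$ with $\|v_k-u\|<\eps$, and then \eqref{VI} gives
\[
\langle g(\bar z),v_k\rangle\leq\langle g(\bar z),v_k-u\rangle<\eps.
\]
This is a contradiction.
\end{proof}

The rest is the gluing construction of \cite{Cub,CZ}, written in the variable $z$ alone.

\begin{proof}[Proof of Theorem \ref{T1}]
Write $P=P_C$. By assumptions 1 and 2, $K$ is lsc with non-empty convex values and $K(C)$ lies in a closed ball $X$. The set $M=\{z\in\R^n:~z\in K(Pz)\}\subset X$ is closed, being the inverse image of $\Fix(Q)$ under $z\mapsto(Pz,z)$. Define the convex-valued map $\Phi:X\tos X$ by
\[
\Phi(z)=\left\lbrace\begin{array}{cl}
R(Pz,z),&\mbox{if }z\in M\\
K(Pz),&\mbox{if }z\notin M.
\end{array}\right.
\]
Note that $\Phi(z)\subset K(Pz)$ for all $z$. Hence, for an open set $V$, the points at which $\Phi(z)\cap V=\emptyset$ form the set
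\[
\{z\in X:~K(Pz)\cap V=\emptyset\}\cup\{z\in M:~R(Pz,z)\cap V=\emptyset\}.
\]
Both parts are closed, so $\Phi$ is lsc.

A fixed point $z$ of $\Phi$ would lie in $M$ and satisfy $f(z,z)<0$, which assumption 5 excludes. By Proposition \ref{FP}, therefore, $\Phi(z_0)=\emptyset$ for some $z_0\in X$. Since $K$ has non-empty values, $z_0\in M$ and $R(Pz_0,z_0)=\emptyset$. This says that $z_0\in\EP(f,K(Pz_0))$, so $Pz_0$ is a projected solution.
\end{proof}

\begin{remark}
Compactness of $C$ was not used. The proof works for any non-empty closed convex $C$, with assumption 2 replaced by the boundedness of $K(C)$. Existence results without compactness of $C$ are already known \cite{CGL}.
\end{remark}

\begin{remark}
Any proof of Theorem \ref{T1} also proves Proposition \ref{FP}. Indeed, suppose that $\Phi$ is as in the proposition and has no fixed point. Take $C=X$ and $K\equiv X$, and let $f$ equal $-1$ on the graph of $\Phi$ and $0$ elsewhere. Then assumptions 1--5 hold, but there is no projected solution.
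\end{remark}

The following example shows why we approximate directions: approximate fixed points of an lsc map need not accumulate at a fixed point.

\begin{example}
On $X=[0,1]$, let $\Phi(0)=\Phi(1)=\{1\}$ and $\Phi(z)=\,]z,1]$ for $0<z<1$. This map is lsc with non-empty convex values. Each point $1/k$ is at distance zero from its image, while the limit $0$ is at distance one from its image. The directions do not degenerate in this way, since $U(z)=\{1\}$ for every $z<1$.
\end{example}

We now turn to the Minty problem.

\begin{theorem}[{\cite[Theorem 4.5]{CZ}}]\label{T2}
Suppose that $C$ is compact, that assumptions 1--3 of Theorem \ref{T1} hold, and that
\begin{enumerate}
\item[$4'$.] the map $G(x,z)=\{y\in K(x):~f(y,z)>0\}$, defined on $\Fix(Q)$, is lsc;
\item[$5'$.] $f$ is properly quasimonotone on $\co(K(C))$.
\end{enumerate}
Then the MQEP has a projected solution. If, in addition, $f$ has the upper sign property or $-f$ is pseudomonotone, then so does the QEP.
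\end{theorem}

\begin{proof}
The map $\co G$ is lsc. Indeed, let $y=\sum_jt_jy_j$ be a convex combination of points of $G(x,z)$, and let $\delta>0$. For $(x',z')\in\Fix(Q)$ near $(x,z)$, there are points $y_j'\in G(x',z')\cap B(y_j,\delta)$, and then $\sum_jt_jy_j'\in B(y,\delta)$. Moreover, $\co G(x,z)\subset K(x)$ by convexity, and $z\notin\co G(x,z)$ by $5'$.

Thus the proof of Theorem \ref{T1} applies with $\co G$ in place of $R$. It gives $z_0\in M$ with $G(x_0,z_0)=\emptyset$, where $x_0=P_C(z_0)$. That is, $z_0\in\MEP(f,K(x_0))$.

Finally, let $y\in K(x_0)$. Since $K(x_0)$ is convex, $f((1-t)z_0+ty,z_0)\leq0$ for all $t\in[0,1]$. The upper sign property then gives $f(z_0,y)\geq0$. If instead $-f$ is pseudomonotone, the case $t=1$ gives the same inequality.
\end{proof}

\section{Applications}\label{appl}

The consequences of Theorems \ref{T1} and \ref{T2} no longer depend on a selection theorem. We illustrate this with generalized Nash games, following \cite[Section 5.3]{CZ}.

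Let $\R^n=\prod_{\nu=1}^q\R^{n_\nu}$ and $C=\prod_\nu C_\nu$. Player $\nu$ has a cost function $\theta_\nu:\R^n\to\R$ and a constraint set $K_\nu(x^{-\nu})\subset\R^{n_\nu}$, which depends on the strategies $x^{-\nu}$ of the other players. Put $K(x)=\prod_\nu K_\nu(x^{-\nu})$.

\begin{corollary}
Suppose that $C$ is compact and that assumptions 1--3 of Theorem \ref{T1} hold. If each $\theta_\nu$ is continuous, and convex in the variable of player $\nu$, then there are $x\in C$ and $z\in K(x)$ such that $x=P_C(z)$ and each $z^\nu$ minimizes $\theta_\nu(\cdot,z^{-\nu})$ on $K_\nu(x^{-\nu})$.
\end{corollary}

\begin{proof}
The Nikaid\^o--Isoda bifunction \cite{NI}
\[
f(z,y)=\sum_{\nu=1}^q\bigl(\theta_\nu(y^\nu,z^{-\nu})-\theta_\nu(z)\bigr)
\]
is continuous, convex in $y$ and zero on the diagonal. In particular, $R$ is convex valued. To see that $R$ is lsc, let $V$ be open and $y\in R(x,z)\cap V$. Choose open sets $W\ni z$ and $V'\ni y$, with $V'\subset V$, such that $f<0$ on $W\times V'$. For $x'$ near $x$ the set $K(x')$ meets $V'$, so $R(x',z')$ meets $V$ for all $z'\in W$.

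Theorem \ref{T1} now gives $x=P_C(z)$ with $z\in\EP(f,K(x))$. It remains to apply $f(z,y)\geq0$ to the points $y=(y^\nu,z^{-\nu})$ with $y^\nu\in K_\nu(x^{-\nu})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASV} D.~Aussel, A.~Sultana and V.~Vetrivel. On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems. {\em J. Optim. Theory Appl.}, 170:818--837, 2016.

\bibitem{BMR} M.~Bianchi, E.~Miglierina and M.~Ramazannejad. On projected solutions for quasi equilibrium problems with non-self constraint map. arXiv:2303.08608, 2023.

\bibitem{BO} E.~Blum and W.~Oettli. From optimization and variational inequalities to equilibrium problems. {\em Math. Student}, 63:123--145, 1994.

\bibitem{BCG} O.~Bueno, J.~Cotrina and Y.~Garc\'ia. Existence and uniqueness of maximal elements for preference relations: Variational approach. arXiv:2301.12329, 2023.

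\bibitem{CGL} M.~Castellani, M.~Giuli and S.~Latini. Projected solutions for finite-dimensional quasiequilibrium problems. {\em Comput. Manag. Sci.}, 20, 2023.

\bibitem{CGP} M.~Castellani, M.~Giuli and M.~Pappalardo. A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces. {\em J. Optim. Theory Appl.}, 179:53--64, 2018. arXiv:1712.03583.

\bibitem{Cel} A.~Cellina. Approximation of set valued functions and fixed point theorems. {\em Ann. Mat. Pura Appl.}, 82:17--24, 1969.

\bibitem{CHS} J.~Cotrina, A.~Hantoute and A.~Svensson. Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116, 2019.

\bibitem{CZ} J.~Cotrina and J.~Z\'u\~niga. Quasi-equilibrium problems with non-self constraint map. {\em J. Global Optim.}, 75:177--197, 2019. Numbering as in arXiv:1803.03707.

\bibitem{CD} L.~J. Cromme and I.~Diener. Fixed point theorems for discontinuous mapping. {\em Math. Programming}, 51:257--267, 1991.

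\bibitem{Cub} P.~Cubiotti. Existence of Nash equilibria for generalized games without upper semicontinuity. {\em Internat. J. Game Theory}, 26:267--273, 1997.

\bibitem{GM} P.~Gourdel and N.~M\^aagli. A convex-valued selection theorem with a non-separable Banach space. {\em Adv. Nonlinear Anal.}, doi:10.1515/anona-2016-0053.

\bibitem{HS} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. {\em Acta Math.}, 115:271--310, 1966.

\bibitem{HLTY} P.~J.~J. Herings, G.~van der Laan, A.~J.~J. Talman and Z.~Yang. A fixed point theorem for discontinuous functions. {\em Oper. Res. Lett.}, 36:89--93, 2008.

\bibitem{Mic} E.~Michael. Continuous selections. I. {\em Ann. of Math.}, 63:361--382, 1956.

\bibitem{NI} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. {\em Pacific J. Math.}, 5:807--815, 1955.

\bibitem{SV} A.~Sultana and S.~Valecha. Variational analysis of generalized games over Banach spaces. arXiv:2407.18539, 2024.

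\end{thebibliography}

\end{document}
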